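\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}

\title{How Many Exact Distances Does It Take to Cluster a Min-Sum Stable Instance with Large Clusters?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A sequence search program returns similarity scores, and it is seldom clear which function of the score is the right distance. Voevodski et al.\ gave two landmark algorithms for approximation-stable instances with large clusters. Their $k$-median algorithm only compares distances, whereas their min-sum algorithm does arithmetic with them. We prove that numerical distances cannot be avoided for min-sum, and we determine how many are needed. We keep their assumptions: the $(1+\alpha,\epsilon)$-property for balanced $k$-median, which follows from the $(2+2\alpha,\epsilon)$-property for min-sum, and target clusters of size at least $(6+240/\alpha)\epsilon n$. Their error is $O(1/N)$, where $1/N=(2+120/\alpha)\epsilon$. Suppose that the order of the distances is known, but each exact distance must be requested. For bounded $\alpha$, large $N$, $3\le k\le N/8$ clusters, $2\le E\le N^{1-\Omega(1)}$ and large $n$, the number of exact distances needed to reach error $E/N$ is
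\[
\Theta\Bigl(\lambda\log\bigl(1+\tfrac{k}{\lambda}\bigr)\Bigr),\qquad\text{where }\lambda=\log\Bigl(2+\frac{\log N}{\log (kE)}\Bigr).
\]
The lower bound holds for randomized algorithms that are told the optimum value, even in ultrametrics. The matching algorithm needs the scores from only $O(N\log k)$ \emph{one versus all} queries, and does not need the optimum value.
\end{abstract}

\section{Introduction}

Protein sequences are usually compared with a database search program such as BLAST \cite{blast}. One call compares a sequence with the whole data set and reports a score for each hit. A higher score suggests a closer relative, but a score is not a distance. Before a clustering objective can be evaluated, someone has to choose a conversion. Voevodski, Balcan, R\"oglin, Teng and Xia \cite{minsum}, for example, invert the bit score. Other decreasing functions order the pairs in the same way and may have very different optimal clusterings. If the distance that matters is costly to measure, it is natural to work with the scores and to measure it for only a few pairs. In this work we ask how few.

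We study this question under the $(c,\epsilon)$-property of Balcan, Blum and Gupta \cite{bbg}. It requires every clustering within a factor $c$ of the optimum to agree with a target clustering on all but an $\epsilon$ fraction of the points. For the $k$-median objective with large target clusters the answer is zero. The \emph{Landmark-Clustering} algorithm of \cite{vbrtx} does nothing with distances except compare them, so it can be run on the scores. The min-sum algorithm of \cite{minsum} is different: its main test multiplies the size of a ball by its radius. Its authors remark that their earlier algorithm does not work for min-sum. This leaves the possibility that some other comparison-based algorithm does.

We show that none does. For every constant $c$ and arbitrarily small $\epsilon$, an algorithm that sees only scores can be forced to misclassify a quarter of the points, already with three large clusters. Our main result is a lower bound on the number of exact distances needed for a given error, together with an algorithm that matches it up to a constant factor. Under the assumptions of \cite{minsum}, with a constant stability factor and at the error $O(\epsilon)$ obtained there, it gives the following for $k\ge3$ clusters.
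\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
number of clusters & exact distances\\
\hline
$k\le\log\log(1/\epsilon)$ & $\Theta(k)$\\
$(\log\log(1/\epsilon))^2\le k\le 2^{\sqrt{\log(1/\epsilon)}}$ & $\Theta(\log k\cdot\log\log(1/\epsilon))$\\
$(1/\epsilon)^{0.01}\le k\le(1/\epsilon)^{0.99}$ & $\Theta(\log k)$\\
\hline
\end{tabular}
\end{center}
The double logarithm reflects a fact about stable instances. In the analysis of \cite{minsum} the scale of a cluster is inversely proportional to its size, which allows about $\log(1/\epsilon)$ different scales. We show that only $O(\log\log(1/\epsilon))$ scales need to be told apart, and that this many can occur.

The closest earlier work concerns worst-case approximation. Galhotra, Raychaudhury and Sintos \cite{grs} introduced the model in which distance comparisons are cheap and exact distances are expensive. They showed that comparisons alone give no constant approximation for $k$-median or $k$-means; see also \cite{regs}. Raychaudhury et al.\ \cite{rldgs} obtain constant approximations with $\mathrm{polylog}(n)$ exact distances. Burkhardt et al.\ \cite{bcfrss} consider a weaker kind of information, in which each point ranks the others. They prove that constant distortion for $k$-median then needs $\Omega(k+\log\log n)$ exact distances. Like theirs, our hard instances are tree metrics that hide large or small distances behind a fixed ranking. These lower bounds do not settle the stable case. They hold for $k$-median, where stability and large clusters remove the need for exact distances altogether. The algorithms for stable min-sum instances in \cite{bbg,bb,minsum} all use numerical distances, and we know of no earlier bound on how many they must use.

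Our algorithm combines several known ideas. The components of overlapping landmark balls come from \cite{vbrtx}, and the tree that they form is a version of robust single linkage \cite{cd}. Building a tree that contains the target as a pruning is the approach of \cite{bbv}. Judging a merge by its smaller side, the \emph{runt}, goes back to \cite{hm,stuetzle}. Selection from sorted lists is due to Frederickson and Johnson \cite{fj}. What is new is the construction of stable instances with many scales, the bounds on merges inside a cluster, and a selection procedure that uses these bounds to meet the lower bound.

\section{Preliminaries}

Let $S$ be a set of $n$ points with an unknown metric $d$. For a partition $C=\{C_1,\ldots,C_k\}$ of $S$, the \emph{min-sum} and \emph{balanced $k$-median} objectives are
\[
\Phi(C)=\sum_{i=1}^k\ \sum_{\{x,y\}\subseteq C_i}d(x,y),\qquad
\Psi(C)=\sum_{i=1}^k|C_i|\min_{y\in C_i}\sum_{x\in C_i}d(x,y).
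\]
A point $y$ that attains the minimum is a \emph{median} of $C_i$. The triangle inequality gives $\Phi\le\Psi$, and averaging over $y$ gives $\Psi\le2\Phi$. We compare two $k$-clusterings by
\[
\dist(C,C')=\min_{\sigma}\frac1n\sum_{i=1}^k|C_i\setminus C'_{\sigma(i)}|,
\]
where $\sigma$ ranges over permutations. This function is symmetric and satisfies the triangle inequality. The \emph{error} of $C$ is $\dist(C,C_T)$, where $C_T$ is the target clustering.

\begin{definition}
An instance has the \emph{$(c,\epsilon)$-property} for an objective if every $k$-clustering whose cost is at most $c$ times the optimum has error less than $\epsilon$. Given $\alpha,\epsilon>0$, we call an instance \emph{stable} if it has the $(1+\alpha,\epsilon)$-property for $\Psi$ and every target cluster has at least $(6+240/\alpha)\epsilon n$ points.
\end{definition}

These are the assumptions on the instance in Theorem 1 of \cite{minsum}. Since $\Phi\le\Psi\le2\Phi$, the $(2+2\alpha,\epsilon)$-property for $\Phi$ implies the $(1+\alpha,\epsilon)$-property for $\Psi$. Throughout, $\epsilon n$ is a positive integer, $\log$ is to base 2, and
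\[
b=(2+120/\alpha)\epsilon n,\qquad N=n/b.
\]
Note that $\epsilon<1/(2N)$, and that a stable instance has $k<N/2$.

The \emph{score} of a pair $x,y$ is $g(d(x,y))$, where $g$ is an unknown strictly decreasing function. A \emph{score query} at $x$ returns the scores between $x$ and all points. A \emph{value query} at a pair $x,y$ returns $d(x,y)$. We write the desired error as $E/N$, and define
\[
\mu(x)=\log\Bigl(2+\frac{\log N}{\log x}\Bigr),\qquad
\lambda=\mu(kE),\qquad
V=\lambda\log\Bigl(1+\frac k\lambda\Bigr).
\]
We always have $\lambda\ge1$ and $V\le k\log e$. If $k\le\lambda$, then $V\ge k$.

\section{Lower Bound and Algorithm Overview}

Our hard instances consist of far-apart blocks, each made of two tight groups of points. Some blocks form one target cluster and the others form two. We choose the sizes of the groups so that many such patterns give exactly the same order of distances.

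\begin{theorem}\label{thm:lower}
Fix $\kappa\ge1$ and $0<\gamma<1$. There are constants $c_0,N_0>0$ such that the following holds whenever $0<\alpha\le\kappa$, $N\ge N_0$, $3\le k\le N/8$, $2\le E\le N^{1-\gamma}$, and $n\ge kN$ is even. There is a family of stable ultrametric instances on the same $n$ points such that:
\begin{enumerate}
\item Every instance has the $(1+\kappa\alpha,\epsilon)$-property for both $\Phi$ and $\Psi$.
\item All the instances have the same scores and the same optimum values.
\item A randomized algorithm that has error at most $E/N$ with probability at least $2/3$ on each instance makes at least $c_0V$ value queries in the worst case. This is true even if a value query returns the exact distances from one point to all the others.
\end{enumerate}
\end{theorem}

For fixed $\alpha$ we may choose $\kappa$ with $1+\kappa\alpha\ge2+2\alpha$. The lower bound therefore also holds under the min-sum assumption of \cite{minsum}. The smallest case of the construction shows what happens with no value queries.

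\begin{corollary}\label{cor:zero}
Under the conditions of Theorem~\ref{thm:lower} with $k=3$, there are two stable instances satisfying items 1 and 2 whose targets are at distance at least $1/2$. On one of them, any algorithm that sees only scores has error at least $1/4$ with probability at least $1/2$.
\end{corollary}

The matching procedure is outlined in Algorithm~\ref{alg:main}. It grows balls around random landmarks and records how the large balls become connected. This takes only scores. It then uses value queries to decide which $k-1$ of the recorded merges to undo.

\begin{algorithm}[H]
\caption{Landmark-Clustering-Scores($S,k,b,E,n'$)}
\begin{algorithmic}[1]
\STATE draw $n'$ independent uniform points of $S$, and let $L$ be the set drawn;
\STATE for each $l\in L$, make a score query at $l$ and set $B_l=\emptyset$;
\FOR{each $(l,x)\in L\times S$ in order of nonincreasing score}
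\STATE add $x$ to $B_l$;
\IF{$|B_l|>b$ and $B_l$ meets no component}
\STATE make $B_l$ a new component;
\ELSIF{$|B_l|>b$}
\STATE merge the components that meet $B_l$, two at a time;
\STATE add the remaining points of $B_l$ to the resulting component;
\ENDIF
\ENDFOR
\STATE use value queries to choose a set $H$ of $k-1$ merges;
\RETURN the clustering $C(H)$ obtained by undoing these merges;
\end{algorithmic}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $k\ge3$, $2\le E\le N$, $0<\delta<1$, and $n'=\lceil2N\ln(k/\delta)\rceil$. On any stable instance, Algorithm~\ref{alg:main} has error less than $E/N$ with probability at least $1-\delta$. It makes at most $n'$ score queries and $O(V)$ value queries, and runs in time $O(n'n\log n)$. The hidden constants are absolute.
\end{theorem}

For $E=2$, the error and the number of landmarks are those of \cite{minsum} up to constant factors. The algorithm there uses $n$ numerical distances per landmark. It also needs the optimum value, or else up to $n^2$ runs per landmark to search for its threshold. Algorithm~\ref{alg:main} is run once.

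We next explain informally where $\lambda$ comes from, taking $\alpha$ to be bounded. Consider two groups of $ab$ points each, at distance $r$ from one another, and let $\tau$ be of order $\OPT/b^2$. If the groups are different target clusters, it must be expensive to move $\epsilon n$ points between them, which forces $r\gtrsim\tau/a$. If they form one cluster, all $(ab)^2$ pairs are paid for, which forces $r\lesssim\tau/a^2$. So two separated groups can be closer than two joined groups only if their parameter $a$ is roughly the \emph{square} of the other one, or more. Between 2 and $N$ there is room for about $\log\log N$ squarings. Sizes below a power of $E$ hardly affect the error, and sizes below a power of $k$ leave room for only a few ambiguous groups. This leaves about $\lambda$ ranges of sizes, each of which can hide an unknown position among $k/\lambda$ blocks.

\section{Lower Bound Analysis}

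We first define the family of instances and list its properties. We then prove Theorem~\ref{thm:lower}, and finally verify the properties.

\subsection{Construction Description}

The construction has two positive integer parameters $\Lambda$ and $m$. Set
\[
h=\Lambda m,\qquad W=\frac{10\kappa\alpha h}{\epsilon n},\qquad \beta=Wb=20\kappa(\alpha+60)h,
\]
and let $z_0=3$, $z_1=\max(18\beta,3E)$, and $z_{\ell+1}=z_\ell^3$ for $\ell\ge1$. Then $z_{\ell+1}\ge2\beta z_\ell^2$ for every $\ell\ge0$. We will choose $\Lambda$ and $m$ so that
\begin{equation}\label{eq:fit}
3h\le k\qquad\text{and}\qquad 11hz_\Lambda\le N.
\end{equation}

The points are divided into \emph{atoms}. A \emph{block of width $s$} is a pair of atoms with $s$ points each. There are $h$ blocks at level 0, and $m$ blocks at each of the levels $1,\ldots,\Lambda$. The widths at level $\ell$ are distinct integers in $[z_\ell b,\frac43z_\ell b]$. There are also $k-3h$ \emph{lone} atoms, each of an even size in $[3b,4b]$. These choices are possible because $b\ge k$. So far we have used an even number of points, at most $\frac{16}3hz_\Lambda b+4kb\le n$. We divide the remaining points equally between the two atoms of the widest block of level $\Lambda$. The upper bound on widths will not be used at that level.

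There is one instance for each $p=(p_1,\ldots,p_\Lambda)\in\{0,\ldots,m\}^\Lambda$. Let $p_0=h-\sum_{\ell\ge1}p_\ell$. At each level $\ell\ge0$, the $p_\ell$ narrowest blocks are \emph{split} and the others are \emph{joined}. Thus $h$ blocks are split and $h$ are joined. For $x\ne y$ we set
\[
d_p(x,y)=\begin{cases}
\zeta&\text{if $x,y$ are in the same atom,}\\
1/s^2&\text{if they are in different atoms of a joined block of width $s$,}\\
W/s&\text{if they are in different atoms of a split block of width $s$,}\\
W&\text{otherwise,}
\end{cases}
\]
where $\zeta>0$ is sufficiently small and does not depend on $p$. The target clustering $U^p$ consists of the $h$ joined blocks, the $2h$ atoms of the split blocks, and the lone atoms. It has $k$ clusters, each with at least $3b\ge(6+240/\alpha)\epsilon n$ points.

\subsection{Structure of the Clustering Instances}

Lemmas~\ref{lem:order} and~\ref{lem:stable} show that the family has the following structure.
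\begin{enumerate}
\item Every $d_p$ is an ultrametric, and the order of the distances, including ties, does not depend on $p$.
\item For $p\ne p'$ we have $\dist(U^p,U^{p'})\ge3E/N$.
\item Every instance has the $(1+\kappa\alpha,\epsilon)$-property for $\Phi$ and $\Psi$, and the optimum values do not depend on $p$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower}}

An accurate algorithm must identify $p$. The scores say nothing about $p$, and each value query reveals at most one bit. What remains is to make the family as large as (\ref{eq:fit}) allows.

\begin{proof}
Let the score of a pair be minus the rank of its distance. Items 1 and 2 of the theorem follow from the structure above.

The distances from a point $x$ to all other points are determined by whether the block of $x$, if it has one, is split. So each value query has at most two possible answers. Once its random bits are fixed, an algorithm with at most $q$ value queries has at most $2^q$ outputs on the family. By the triangle inequality, each output is within $E/N$ of at most one target. Averaging over a uniformly random $p$ gives $2/3\le2^q/(m+1)^\Lambda$, and hence
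\[
q\ge\Lambda\log(m+1)-\log(3/2)\ge0.4\,\Lambda\log(m+1).
\]
It suffices to satisfy (\ref{eq:fit}) with $\Lambda\log(m+1)=\Omega(V)$.

Whenever $3h\le k$ we have $11h\le z_1\le(kE)^{c_1}$, where $c_1$ depends only on $\kappa$. Choose a constant $\lambda_0\ge2$ such that $2^x-2\ge c_13^{x/2}$ for all $x\ge\lambda_0$.

Suppose first that $\lambda\ge\lambda_0$. Take $\Lambda=\min(\lfloor\lambda/2\rfloor,\lfloor k/3\rfloor)$ and $m=\lfloor k/(3\Lambda)\rfloor$. Then $3h\le k$ and
\[
11hz_\Lambda\le z_1^{3^\Lambda}\le(kE)^{c_13^{\lambda/2}}\le(kE)^{2^\lambda-2}=N.
\]
If $\Lambda=\lfloor k/3\rfloor$, then $\Lambda\log(m+1)\ge k/5=\Omega(V)$. Otherwise $\Lambda\ge\lambda/4$ and $m\ge k/(6\Lambda)\ge k/(3\lambda)$, so $\Lambda\log(m+1)\ge V/12$.

Suppose now that $\lambda<\lambda_0$, so that $V=O(\log k)$. Take $\Lambda=1$ and $m=\min(\lfloor k/3\rfloor,\lfloor N^{\gamma/3}\rfloor)$. Then $11hz_1=O(N^{2\gamma/3}+N^{1-2\gamma/3})$, which is at most $N$ if $N_0$ is large enough. Since $m\ge1$ and $k\le N$, we have $\log(m+1)=\Omega(\log k)$. \qed
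\end{proof}

\begin{proof}[of Corollary~\ref{cor:zero}]
Take $\Lambda=m=1$, which satisfies (\ref{eq:fit}) as in the last paragraph. There are two blocks and no lone atoms. Each block is a single cluster in one target and is cut in half in the other. So under any matching the targets agree on at most half of each block, and their distance is at least $1/2$. Every clustering is therefore at distance at least $1/4$ from one of them, and the output has the same distribution on both instances. \qed
\end{proof}

\begin{lemma}\label{lem:order}
For small $\zeta$, every $d_p$ is an ultrametric, and the order of its distances does not depend on $p$. If $p\ne p'$, then $\dist(U^p,U^{p'})\ge3E/N$.
\end{lemma}

\begin{proof}
Call the distance between the two atoms of a block its \emph{gap}. Every width $s$ satisfies $Ws\ge3\beta>1$, so $1/s^2<W/s<W$. Within a level the split blocks are the narrowest ones, so the gap strictly decreases as the width grows. For $\ell<\Lambda$, a gap at level $\ell$ is at least $9/(16z_\ell^2b^2)$. A gap at level $\ell+1$ is at most
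\[
\frac{W}{z_{\ell+1}b}=\frac{\beta}{z_{\ell+1}b^2}\le\frac1{2z_\ell^2b^2},
\]
which is smaller. Thus for every $p$ the pairs inside atoms are the closest, then come the gaps in order of decreasing width, and last come the pairs at distance $W$. The distance of two points depends only on the smallest atom, block or whole set that contains both, and it increases with that set. So $d_p$ is an ultrametric.

If $p\ne p'$, some block of level at least 1 is joined in one instance and split in the other. Its width is $s\ge z_1b\ge3Eb$. It is a cluster of $2s$ points in one target, and it shares at most $s$ points with any cluster of the other. So the distance is at least $s/n\ge3E/N$. \qed
\end{proof}

\begin{lemma}\label{lem:stable}
For small $\zeta$, every $(S,d_p)$ has the $(1+\kappa\alpha,\epsilon)$-property for $\Phi$ and for $\Psi$ with respect to $U^p$. The optimum values do not depend on $p$.
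\end{lemma}

\begin{proof}
We first set $\zeta=0$. Write $U^p=U=\{U_1,\ldots,U_k\}$ and $u_i=|U_i|\ge3b$. Then $\Phi(U)=h$ and $\Psi(U)=2h$. Points of different clusters $U_i$ and $U_j$ are at distance at least $W/\min(u_i,u_j)$. Let $\Gamma$ be either objective, and let $C$ satisfy $\Gamma(C)\le(1+\kappa\alpha)\Gamma(U)$. Then
\begin{equation}\label{eq:cheap}
\Phi(C)\le\Gamma(C)\le2h(1+\kappa\alpha)<\beta/10.
\end{equation}

Pick $x_i\in U_i$ uniformly and independently for each $i$. Let $\pi_{ij}$ be the probability that $x_i$ and $x_j$ are in the same cluster of $C$. The pairs between $U_i$ and $U_j$ add at least $\pi_{ij}W\max(u_i,u_j)\ge3\beta\pi_{ij}$ to $\Phi(C)$. So $\sum_{i<j}\pi_{ij}<1/30$, and with probability above $29/30$ the $k$ points are in different clusters. Once the other $k-1$ points are fixed, this event leaves at most one cluster for $x_i$. Hence some cluster of $C$ contains more than $29/30$ of $U_i$. No cluster does this for two indices $i$ and $j$, because $\pi_{ij}<1/30$. We may therefore number the clusters so that $G_i=C_i\cap U_i$ has more than $u_i/2$ points. Let $t_i=|U_i\setminus C_i|$ and $t=\sum_it_i=\sum_i|C_i\setminus U_i|$.

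Suppose that $\Gamma=\Phi$. Removing a point from a joined block of width $s$ saves at most $1/s\le1/b$. A point of $C_i\setminus U_i$ has total distance at least $|G_i|W/u_i\ge W/2$ to $G_i$. So $\Phi(C)\ge h+t(W/2-1/b)$.

Suppose that $\Gamma=\Psi$, and let $y$ be a median of $C_i$. If $y\notin U_i$, then $C_i$ costs at least $|G_i|^2W/u_i\ge3\beta/4$, contrary to (\ref{eq:cheap}). So $y\in U_i$, and $C_i$ costs at least
\[
|G_i|\sum_{x\in G_i}d_p(x,y)+|C_i\setminus U_i|\,W/2.
\]
If $U_i$ is a joined block of width $s$, the first term is at least $(2s-t_i)(s-t_i)/s^2\ge2-3t_i/s\ge2-t_i/b$. So $\Psi(C)\ge2h+t(W/2-1/b)$.

Since $1/b=W/\beta\le W/4$, in both cases $\Gamma(C)\ge\Gamma(U)+tW/4$. It follows that $U$ is the unique optimum, and that $t\le8\kappa\alpha h/W=0.8\,\epsilon n$.

We have shown that $\Gamma(C)>\Gamma(U)$ for all $C\ne U$, and that $\Gamma(C)>(1+\kappa\alpha)\Gamma(U)$ whenever $\dist(C,U)\ge\epsilon$. These are finitely many strict inequalities between continuous functions of $\zeta$. They therefore hold for all $p$ when $\zeta>0$ is small. The optimum of $\Phi$ is then $h+\zeta\sum_Q\binom{|Q|}{2}$, where $Q$ ranges over the atoms, and the optimum of $\Psi$ is twice this. Neither depends on $p$. \qed
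\end{proof}

\section{Algorithm Analysis}

We now complete the description of Algorithm~\ref{alg:main} and state what stability implies about its merges. We then prove Theorem~\ref{thm:upper}, followed by the lemmas that it uses.

\subsection{Algorithm Description}

A \emph{step} is one iteration of the loop, and its \emph{radius} is $d(l,x)$. The radii are nondecreasing. A ball is \emph{active} if it has more than $b$ points. At the end of each step, the components are the unions of the connected families of active balls, where two balls are adjacent if they intersect.

We call the set of points of a newly created component a \emph{seed}. The seeds are disjoint and have more than $b$ points each, so there are fewer than $N$ of them. At the end there is a single component. The merges thus form a binary tree with the seeds as leaves.

The two disjoint components united by a merge $v$ are its \emph{sides}. The smaller side, with ties broken arbitrarily, is its \emph{runt} $R_v$. Let $a_v=|R_v|/b$, so that $1<a_v<N$, and let $r_v$ be the radius of the step in which $v$ occurs. The algorithm knows every $a_v$ and the order of the radii. It can learn any $r_v$ with one value query.

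Components only grow, so the runts are distinct, and any two are nested or disjoint. Given a set $H$ of $k-1$ merges, we label each point by the $v\in H$ with the smallest runt containing it, or by 0 if there is none. This defines $C(H)$. Every label is used: starting from $R_v$ or from the root, and always descending to the side that is not the runt, we reach a seed with that label.

It remains to choose $H$. If there are fewer than $k-1$ merges, we return any clustering. Otherwise we use one of three procedures. Two of them place merges in lists sorted by nonincreasing radius. Each list has a multiplier, and the \emph{key} of a merge is its radius times the multiplier of its list.

\paragraph{Descend, used if $k\le\lambda$.}
Start with a frontier that contains only the root. Repeat $k-1$ times: move the frontier merge with the largest $a_vr_v$ to $H$, and add to the frontier those of its children that are merges.

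\paragraph{Coarse, used if $k>\lambda$ and $E\ge(50k)^2$.}
Let $D_0=E^{1/4}$ and $D_i=D_{i-1}^{4/3}$. List 0 contains the merges with $a_v\le D_0$ and has multiplier 1. For $i\ge1$, list $i$ contains those with $D_{i-1}<a_v\le D_i$ and has multiplier $D_i$. Let $H$ be the $k-1$ merges with the largest keys, found by Lemma~\ref{lem:select}.

\paragraph{Peel, used if $k>\lambda$ and $E<(50k)^2$.}
Let $A_j=2^j$ for $0\le j\le4$, and $A_j=A_{j-1}^2/8$ for $j\ge5$. Then $A_j=8\cdot2^{2^{j-4}}$ for $j\ge4$, so
\begin{equation}\label{eq:growth}
2^{j-4}\le\log A_j\le2^{j-1}\qquad(j\ge1).
\end{equation}
Let $J$ be the least index with $A_J\ge N$. For $1\le j\le J$, \emph{class $j$} consists of the merges with $A_{j-1}<a_v\le A_j$. Start with $H=\emptyset$, and write $K=k-1-|H|$. Merges in $H$ are left out of all lists. While $K>\max(J,144)$, perform the following \emph{phase}.
\begin{enumerate}
\item Let $j$ be the largest index with $A_j\le K^{1/4}$. Pool classes $1,\ldots,j$ into one list with multiplier $A_j$. Each class $i>j$ forms its own list with multiplier $A_i$.
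\item Use Lemma~\ref{lem:select} to find a set $P$ of at least $K/2$ merges that are among the $K$ with the largest keys.
\item For each pooled class, discard from $P$ the $3A_j$ members of that class in $P$ with the smallest radii, or all of them if there are fewer. Add the rest of $P$ to $H$.
\end{enumerate}
After the last phase, give every class $i$ its own list with multiplier $A_i$, and add the $K$ merges with the largest keys to $H$.

\subsection{Structure of the Clustering Instance}

Let $C^\ast=\{C_1^\ast,\ldots,C_k^\ast\}$ minimize $\Psi$. Write $n_i=|C_i^\ast|$, let $\Psi_i$ be the cost of $C_i^\ast$, and let $\OPT=\sum_i\Psi_i$. Since $\dist(C^\ast,C_T)<\epsilon$, we have $n_i>(5+240/\alpha)\epsilon n>2b$. Define
\[
\tau=\frac{\alpha\,\OPT}{40\epsilon nb},\qquad d_i=\frac{\alpha\,\OPT}{60\epsilon n\,n_i}=\frac{2\tau b}{3n_i}.
\]
Because $\epsilon n/\alpha\le b/120$, we have $\OPT\le\tau b^2/3$. We use the following result from \cite{minsum} (Lemma 1, as applied in the proof of Theorem 1 there), which builds on \cite{bbg}.

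\begin{proposition}[\cite{minsum}]\label{prop:good}
In a stable instance there are \emph{good sets} $X_i\subseteq C_i^\ast$ such that $X_i$ has diameter at most $d_i$, any $x\in X_i$ and $y\in X_j$ with $i\ne j$ satisfy $d(x,y)>12\max(d_i,d_j)$, and the set $B=S\setminus\bigcup_iX_i$ has at most $b$ points.
\end{proposition}

In particular $|X_i|\ge n_i-b>n_i/2>b$. An \emph{anchor} of cluster $i$ is a point $l_i\in X_i$ with $\sum_{x\in C_i^\ast}d(x,l_i)\le6\Psi_i/n_i$. A merge is \emph{internal to cluster $i$} if both of its sides meet $X_i$. It is \emph{external} if it is internal to no cluster. Let $H^\ast$ be the set of external merges. When $L$ contains an anchor of every cluster, Lemmas~\ref{lem:merges} and~\ref{lem:internal} give the following structure.
\begin{enumerate}
\item[(a)] $H^\ast$ has $k-1$ members, contains the parent of each of its members other than the root, and satisfies $\dist(C(H^\ast),C^\ast)\le1/N$.
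\item[(b)] An external merge has $a_vr_v>\tau$, and an internal merge has $a_vr_v<\tau/2$.
\item[(c)] An internal merge has $a_v^2r_v<5\tau$.
\item[(d)] For every $A\ge1$, fewer than $3A$ internal merges have $r_v\ge\tau/A$.
\end{enumerate}
Property (b) is the counterpart of the size-times-radius test of \cite{minsum}. Properties (c) and (d) are the ones that save value queries.

\subsection{Proof of Theorem~\ref{thm:upper}}

By (b) and (c), the external merges of a class come before its internal merges when we sort by radius. So we have to locate one boundary in each class. By (d), the small classes can be treated as one while we are still far from these boundaries.

\begin{proof}
By Lemma~\ref{lem:anchors}, with probability at least $1-\delta$ the set $L$ contains an anchor of every cluster. We assume this when we bound the error. The bounds on queries and time do not depend on it.

A point outside all the runts $R_v$ with $v\in H\triangle H^\ast$ has the same label in $C(H)$ and $C(H^\ast)$. Together with (a) and $\dist(C^\ast,C_T)<\epsilon<1/(2N)$, this gives
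\begin{equation}\label{eq:error}
\dist(C(H),C_T)<\frac1N\Bigl(\frac32+\sum_{v\in H\triangle H^\ast}a_v\Bigr).
\end{equation}
In particular, the error is less than $E/N$ if $H=H^\ast$.

\emph{Descend.} While $H$ is a proper subset of $H^\ast$, the frontier contains an external merge by (a). The merge that we choose is then external by (b). So we end with $H=H^\ast$, after at most $2k\le2V$ value queries.

In the other two cases $k>\lambda$. The function $x\log(2+k/x)$ is increasing, so
\begin{equation}\label{eq:lists}
M\log(2+k/M)=O(V)\qquad\text{whenever }1\le M=O(\lambda).
\end{equation}

\emph{Coarse.} Since $kE\le E^2$, there are $O(\mu(E))=O(\lambda)$ nonempty lists. By Lemma~\ref{lem:select} and (\ref{eq:lists}) we make $O(V)$ value queries.

We have $D_0>12$, so $\sqrt{D_i}>5$ for $i\ge1$. By (c), an internal merge in list $i\ge1$ has key less than $5\tau D_i/D_{i-1}^2=5\tau/\sqrt{D_i}<\tau$. By (b), an internal merge in list 0 also has key less than $\tau$. So the merges with key above $\tau$ are external, there are at most $k-1$ of them, and all are in $H$. By (b) they include every external merge outside list 0. Hence each $v\in H^\ast\setminus H$ has $a_v\le D_0$.

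All $k-1$ external merges have key above $\tau/D_0$, so every member of $H$ does too. If $v\in H\setminus H^\ast$ is in list $i\ge1$, then $5/\sqrt{D_i}>1/D_0$, and so $a_v\le D_i<25D_0^2$. If it is in list 0, then $a_v\le D_0$. The sum in (\ref{eq:error}) is therefore at most $26kD_0^2=26k\sqrt E\le0.52E$, and the error is less than $E/N$.

\emph{Peel.} A merge in class $i$ has $a_v\le A_i$. It also has $A_i<2a_v$ if $i\le4$, and $A_i<a_v^2/8$ if $i\ge5$. So (b) and (c) give
\begin{equation}\label{eq:class}
\text{a merge $v$ in class $i$ is external if and only if }A_ir_v>\tau.
\end{equation}
We claim that $H\subseteq H^\ast$ throughout. Suppose that this holds at the start of a phase. The $K$ remaining external merges have keys above $\tau$, so all members of $P$ do as well. Those outside the pooled list are external by (\ref{eq:class}). Those in the pooled list have $r_v>\tau/A_j$, so fewer than $3A_j$ of them are internal by (d). Within each class, the internal merges have smaller radii than the external ones by (\ref{eq:class}). Hence step 3 discards every internal member of $P$, which proves the claim. By (\ref{eq:class}), the final selection adds exactly the remaining external merges. So $H=H^\ast$.

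We now count the value queries. A phase discards at most $3jA_j\le3A_j^2\le3\sqrt K\le K/4$ merges, so it multiplies $K$ by at most $3/4$. Each phase, and the final selection, takes $O(J)$ queries. The total is therefore
\begin{equation}\label{eq:first}
O(J\log(2+k/J)).
\end{equation}
Since $E<(50k)^2$, we have $\mu(k)=O(\lambda)$. By (\ref{eq:growth}), $J<5+\log\log N=O(\lambda+\log\log k)$. If $k<\lambda^2$, then $J=O(\lambda)$, and (\ref{eq:first}) is $O(V)$ by (\ref{eq:lists}).

If $k\ge\lambda^2$, then $V\ge\frac12\lambda\log k$, and we count more carefully. In a phase, (\ref{eq:growth}) gives $2^j\ge\log A_{j+1}>\frac14\log K$. The number of lists is thus
\[
J-j+1<8+\log\frac{\log N}{\log K}\le8+\mu(k)+\log\frac{\log k}{\log K}.
\]
For each $i$, at most three phases have $2^i\le K<2^{i+1}$. Also, $x^t/t!\le e^x$ implies $\sum_{1\le i\le\log k}\log\frac{\log k}{i}=O(\log k)$. So the total is $O(\lambda\log k+J)=O(V)$.

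Finally, sorting the landmark-point pairs takes $O(n'n\log n)$ time. We keep the components in a union-find structure. We scan a ball once when it becomes active, and afterwards look only at each new point, so there are $O(n'n)$ operations. Choosing $H$ takes $O(\log k)$ passes over fewer than $N\le n'$ merges, each in time $O(N\log N)$. If we store the tree node at which each point first enters a component, one pass down the tree gives all the labels. \qed
\end{proof}

\begin{lemma}\label{lem:anchors}
With probability at least $1-\delta$, the set $L$ contains an anchor of every cluster.
\end{lemma}

\begin{proof}
The average distance from a point of $C_i^\ast$ to its median is $\Psi_i/n_i^2$. At least $4n_i/5$ points of $C_i^\ast$ are within five times this distance. At least $4n_i/5-b>b/2$ of them are in $X_i$, and these are anchors by the triangle inequality. The probability that we miss all the anchors of some cluster is at most $ke^{-n'/(2N)}\le\delta$. \qed
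\end{proof}

\begin{lemma}\label{lem:merges}
If $L$ contains an anchor of every cluster, then (a) and (b) hold. Moreover, both sides of a merge internal to cluster $i$ are contained in $X_i\cup B$.
\end{lemma}

\begin{proof}
We start with two observations.

(I) \emph{During a step of radius at most $3d_i$, a component that meets $X_i$ meets no other good set.} It suffices to check this at the end of the step. Two balls that intersect, or coincide, have a union of diameter at most $12d_i$. So if one of them meets $X_i$, neither meets another good set. Every active ball contains a good point, so an active ball that intersects a ball meeting $X_i$ must itself meet $X_i$. The observation follows by connectivity.

(II) \emph{Before any step of radius greater than $d_i$, the set $X_i$ lies in one component.} Indeed, the ball of the anchor then contains $X_i$ and is active.

Let $v$ be internal to cluster $i$. Then $r_v\le d_i$ by (II), and both sides lie in $X_i\cup B$ by (I). So $|R_v|\le(n_i+b)/2<3n_i/4$, and $a_vr_v<3n_id_i/(4b)=\tau/2$.

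Let $v$ be external. Each side has more than $b$ points, so it meets a good set, and no good set meets both sides. If $X_i$ meets a side, then $r_v>3d_i$ by (I), and $X_i$ lies in that side by (II). Applying this to the runt gives $a_vr_v>3n_id_i/(2b)=\tau$. This proves (b).

Call $i$ and $j$ \emph{linked} if $i=j$ or some component meets both $X_i$ and $X_j$. For $i\ne j$ such a component contains both sets by (I) and (II), so this is an equivalence relation. It starts with $k$ classes and ends with one. An external merge unites two classes, and an internal merge changes nothing. A point of $X_i$ can enter a component for the first time only at radius at most $d_i$, by (II), and then it creates no link, by (I). So there are exactly $k-1$ external merges. For all $i\ne j$, one of them has $X_i$ and $X_j$ on opposite sides. The parent of an external merge has a side that meets two good sets, so it is external.

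The runt of an external merge contains or avoids each good set, so all points of $X_i$ have the same label in $C(H^\ast)$. Runts are nested or disjoint, so this label determines which external runts contain $X_i$. For $i\ne j$, some external runt contains exactly one of $X_i$ and $X_j$, so their labels differ. Hence $C(H^\ast)$ agrees with $C^\ast$ outside $B$, which proves (a). \qed
\end{proof}

\begin{lemma}\label{lem:internal}
If $L$ contains an anchor $l_i$ of every cluster $i$, then (c) and (d) hold.
\end{lemma}

\begin{proof}
Fix $r>0$, and let $F_i=\{x\in C_i^\ast: d(x,l_i)\ge r\}$. By the definition of an anchor, $|F_i|\le6\Psi_i/(n_ir)$. Let $Z_i=F_i$ if $|C_i^\ast\setminus F_i|>b$, and let $Z_i=C_i^\ast$ otherwise. In the second case $|F_i|\ge n_i-b>n_i/2$. So in both cases
\begin{equation}\label{eq:far}
|Z_i|\le\frac{12\Psi_i}{n_ir}.
\end{equation}
We claim that every merge $v$ internal to cluster $i$ with $r_v\ge r$ has a side contained in $Z_i\cup B$. Both sides lie in $X_i\cup B$, so this is clear in the second case. In the first case, the ball of $l_i$ contains $C_i^\ast\setminus F_i$ and is active before the step of $v$. So $C_i^\ast\setminus F_i$ lies in one component, and one of the two sides avoids it.

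For (c), take $r=r_v$. The claim gives $|R_v|\le b+|Z_i|$. We have $n_i\ge|R_v|=a_vb$ and $\Psi_i\le\tau b^2/3$, so (\ref{eq:far}) gives $a_v(a_v-1)r_v\le4\tau$. Adding $a_vr_v<\tau/2$ proves (c).

For (d), take $r=\tau/A$ and $Z=B\cup\bigcup_iZ_i$. Since $n_i>2b$, we have
\[
|Z|\le b+\frac{6\,\OPT}{br}\le(1+2A)b\le3Ab.
\]
Consider the number of components contained in $Z$. It starts at zero and increases only when a seed inside $Z$ is created, which happens fewer than $3A$ times. It drops by one at each merge that has a side contained in $Z$. So there are fewer than $3A$ such merges. By the claim, they include all internal merges of radius at least $\tau/A$. \qed
\end{proof}

The last lemma is a form of the selection method of \cite{fj}. We include a proof because we also use a single round of it.

\begin{lemma}\label{lem:select}
Consider $M$ lists, each sorted by nonincreasing key, with at least $K\ge1$ items in total. Break ties by list number and then by position. By reading at most $2M$ keys, we can find at least $K/2$ items that are among the top $K$. By reading $O(M\log(2+K/M))$ keys, we can find all of the top $K$.
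\end{lemma}

\begin{proof}
Let $s=\lceil K/(2M)\rceil$ and $t=\lceil K/(2s)\rceil\le M$. Cut each list into segments of $s$ items, ignoring an incomplete last segment. Rank the segments by their last items. An $M$-way merge finds the best $t$ segments after reading at most $M+t$ keys.

The top $K$ items form a prefix of each list. At most $M(s-1)<K/2$ of them lie outside the segments that consist entirely of top items. So there are at least $t$ such segments, and they rank above all the others. The $ts\ge K/2$ items that we found are therefore among the top $K$.

For the second statement, remove these items and repeat until at most $M$ of the top items are missing. Find those with one more $M$-way merge. \qed
\end{proof}

\section{Conclusion}

With large clusters, the order of the distances determines the target of a $k$-median stable instance up to small error, but it does not determine the target of a min-sum stable instance. The guarantee of \cite{minsum} therefore cannot be made independent of how scores are converted to distances. For bounded $\alpha$, and in the parameter range of Theorem~\ref{thm:lower}, the missing information amounts to $\Theta(\lambda\log(1+k/\lambda))$ exact distances, a number that does not grow with the size of the data set. Our upper bound assumes that the scores order the pairs correctly and that all target clusters are large. We have not determined how the number changes when either assumption is dropped.

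\end{document}
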